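\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,natbib,titlesec}
\usepackage[margin=2.7cm]{geometry}
\titleformat{\section}{\normalfont\large\sc\centering}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection}{1em}{}
\numberwithin{equation}{section}
\def\E{{\rm E}}\def\N{{\rm N}}\def\cyc{{\rm cyc}}
\def\eps{\varepsilon}\def\hist{{\cal H}_n}\def\F{{\cal F}}

\begin{document}

\begin{center}
{\Large\bf Variance estimation from sorted absolute differences:\\
an efficiency bound, and the bin width at which it fails}\\[0.8em]
{\small\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}\small
{\sc Abstract.}
Estimators of a noise level $\sigma$ that are meant to withstand jumps in
the signal are often built from the sorted absolute differences
$w_i=|y_{i+1}-y_i|$, and \citet{CH} analyse the quantiles of these. We ask
how much Fisher information about $\sigma$ survives the sorting. For normal
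noise the answer is two thirds in the limit, so no regular estimator based on
the sorted $w_i$ has large-sample standard deviation below
$0.866\,\sigma/\sqrt n$. For images, or with several lags, the answer turns
out to depend on how accurately the differences are recorded. Take $K$
differences per site, from $K$ lags in a sequence or from neighbouring pixels
in $K$ dimensions, and form their histogram with bin width $n^{-\alpha}$. We
show that its efficiency is $2K/(2K+1)$ for every $\alpha<K/(K-1)$, and is
$1$ for every $\alpha>K/(K-1)$. For an ordinary image with $n$ pixels the
efficiency therefore jumps from $4/5$ to $1$ as the bin width passes $n^{-2}$.
\end{quote}

\section{Introduction}

Consider observations $y_i=m(x_i)+\eps_i$, where the $\eps_i$ are independent
$\N(0,\sigma^2)$ and the signal is flat apart from occasional jumps. A jump
disturbs only one of the absolute differences $w_i=|y_{i+1}-y_i|$, which makes
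it natural to sort these and read off $\sigma$ from the sorted list.
\citet{Wang} use the median in their software for fluorescence images.
\citet{CH} study the general $p$ quantile, and find
$\sqrt n(\hat\sigma/\sigma-1)\to_d\N(0,\tau^2)$, with $\tau=1.285$ for the
median, $1.049$ for $p=0.75$, and $1.009$ for the best $p$. The empirical
standard deviation has $\tau=0.707$. How much of this gap is caused by using a
single quantile, and how much by the sorting itself?

For independent data sorting costs nothing. The $w_i$ are dependent, though,
and the likelihood of the sorted list is a sum over all ways of putting it
back in order. Efficiency calculations have accordingly been made for
restricted classes of estimators. The mean square successive difference of
\citet{vN} has efficiency $2/3$. \citet{HKT90,HKT91} optimise over quadratic
difference-based estimators for sequences and images, and \citet{HNX} over
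quadratic estimators combining several lags in the presence of jumps. See also
\citet{Karl} for the efficiency loss of the mean of the $w_i$. The general
result closest to our question is that of \citet{Smiga}, who compute the
Fisher information in the histogram of a stationary sequence, with a fixed set
of bins, by treating the histogram as a normal vector.

There is good reason to distrust such a normal approximation when the bins are
narrow. In an image the four signed differences around a square of pixels sum
to zero, and relations of this kind may betray which entries of the list
belong together. Indeed \citet{CGT} reconstruct random values on a 3-connected
graph from the unlabelled absolute differences, given a number of digits that
grows polynomially with the number of edges.

The present paper determines the information in the histogram, for every
exponent of the bin width except a single critical one. With one lag the
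relations are absent, and the bound $2/3$ holds even for the exact sorted
list. With $K\ge2$ differences per site they are asymptotically useless for
estimating $\sigma$ down to bin width $n^{-K/(K-1)}$, and beyond that they
restore all the information. Thus a logarithmic number of digits is enough for
full efficiency, and we find the exact constant in front of the logarithm.

The result and its consequences for inference are given in
Section~\ref{sec:main}. Section~\ref{sec:coarse} establishes the efficiency
bound. Its entropy estimate is in the manner of the proof of Br\'egman's
theorem by \citet{Rad}; entropy was used to show that sums of stationary
variables forget their first terms by \citet{BdH}. Section~\ref{sec:fine}
deals with the narrow bins, by assembling small windows from the list, an idea
familiar from random jigsaw puzzles \citep{MR,BFM}. Section~\ref{sec:jumps}
returns to signals with jumps and has some closing remarks.

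\section{The information in the histogram of absolute differences}
\label{sec:main}

Let $y_v=\mu+\eps_v$ for $v$ in a set $\Lambda$ of $n$ sites, with independent
$\N(0,\sigma^2)$ errors. For a fixed $K\ge1$ we treat two designs together.
\begin{itemize}
\item[(a)] {\it A sequence with $K$ lags.} Here $\Lambda=\{1,\ldots,n\}$, and
the edges are the pairs $\{v,v+h\}$ with $1\le h\le K$. We put $d=1$.
\item[(b)] {\it An image in $K$ dimensions.} Here $\Lambda=\{1,\ldots,N\}^K$,
and the edges are the pairs $\{v,v+h\}$ with $h$ a unit coordinate vector. We
put $d=K$.
\end{itemize}
For $K=1$ both reduce to the setting of \citet{CH}. In either design we call
$v+h$ the later endpoint of the edge, so each site is the later endpoint of at
most $K$ edges.

An edge $e=\{u,v\}$ has absolute difference $w_e=|y_u-y_v|$, which is recorded
as $x_e=\delta\lfloor w_e/\delta\rfloor$. Let $\hist$ be the sorted list of
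the $x_e$, that is, the histogram of the $w_e$ with bin width $\delta$. We
allow $\delta=0$, meaning $x_e=w_e$. Throughout, $\delta=\delta_n\to0$ and
\[
\log(1/\delta_n)/\log n\to\alpha\in[0,\infty].
\]
The histogram is called {\it coarse} if $K=1$ or $\alpha<K/(K-1)$, and
{\it fine} if $K\ge2$ and $\alpha>K/(K-1)$.

Rescaling does not change $\alpha$, so we may take $\sigma=1$. The full data
have score $S_n=\sum_v(\eps_v^2-1)$ for $\log\sigma$, with information $2$ per
site. The histogram has score $\E(S_n\mid\hist)$ and information
$I_n=n^{-1}\E\{\E(S_n\mid\hist)^2\}$ per site. Write
$T_n=\sum_e(w_e^2-2)$. Our main result is that
\begin{equation}
\E(S_n\mid\hist)=
\begin{cases}
T_n/(2K+1)+o(\sqrt n)&\text{in the coarse case,}\\
S_n+o(\sqrt n)&\text{in the fine case,}
\end{cases}
\label{eq:main}
\end{equation}
with remainders measured in $L^2$. Since ${\rm Var}\,T_n/n\to4K(2K+1)$, this
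gives
\begin{equation}
I_n\to I=
\begin{cases}
4K/(2K+1)&\text{in the coarse case,}\\
2&\text{in the fine case.}
\end{cases}
\label{eq:info}
\end{equation}
The proofs are in Sections~\ref{sec:coarse} and~\ref{sec:fine}.

\subsection{Consequences for estimation.}
Let $P_t$ be the law under $\sigma=\exp(t/\sqrt n)$. Let $L_{n,t}$ be the
likelihood ratio of $\hist$ for $P_t$ against $P_0$, and
$D_{n,t}=\partial_t\log L_{n,t}$ its score. Apply \eqref{eq:main} under $P_t$
and under $P_0$, and use the contiguity of these two sequences. This gives
\[
R_{n,t}=D_{n,t}-D_{n,0}+tI\to0
\]
in $P_t$-probability, while $D_{n,0}\to_d\N(0,I)$ under $P_0$. On the event
$B=\{|D_{n,0}|\le b\}$ the variables $R_{n,t}$ are bounded in $L^2(P_t)$,
locally uniformly in $t$. Differentiating
$L_{n,t}\exp(-tD_{n,0}+\frac12t^2I)$ and integrating back, we obtain
\[
\E_0\,1_B\,\bigl|L_{n,h}\exp(-hD_{n,0}+\tfrac12h^2I)-1\bigr|
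\le C\int_{-|h|}^{|h|}\E_t\,1_B|R_{n,t}|\,{\rm d}t\to0 .
\]
So the histogram is locally asymptotically normal with information $I$, and
the convolution and local minimax theorems apply \citep[Ch.~8]{vdV}. No
regular estimator based on $\hist$ has a limit law for
$\sqrt n(\hat\sigma/\sigma-1)$ more concentrated than $\N(0,1/I)$. The best
values of $\tau=I^{-1/2}$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
&critical width&coarse&fine\\
\hline
one lag&none&0.866&--\\
two lags, or a planar image&$n^{-2}$&0.791&0.707\\
three lags, or a volume image&$n^{-3/2}$&0.764&0.707\\
\hline
\end{tabular}
\end{center}
Confidence intervals based on the 0.75 quantile are thus 21\% wider than the
best ones available from the sorted $w_i$. The remaining factor
$0.866/0.707$ is lost in the sorting.

\subsection{Counting the relations among differences.}
Both proofs use the following facts. For a finite nonempty set $H$ of edges,
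let $e(H)$ be its size, and let $\cyc(H)$ be the number of edges, minus the
number of sites touched, plus the number of connected components. This is the
number of independent linear relations among the signed differences along $H$.
We have
\begin{equation}
\cyc(H)\le(1-1/K)\{e(H)-1\}.
\label{eq:sparse}
\end{equation}
For $K\ge2$, let the window $W$ consist of all edges within $k$ consecutive
sites in (a), or within a cube of side $k$ in (b). Put
$\rho_k=\cyc(W)/\{e(W)-1\}$. Then $\rho_k\to1-1/K$, and for all large $k$,
\begin{equation}
\cyc(H)\le\rho_k\{e(H)-1\}\quad\text{whenever }e(H)\le e(W).
\label{eq:window}
\end{equation}
Moreover, a connected $H$ with $e(H)=e(W)$ and $\cyc(H)\ge\cyc(W)$ is a
translate of $W$.

To see this, it is enough to consider a connected $H$ with $e$ edges and
$m\ge3$ sites, for which $\cyc(H)/(e-1)=1-(m-2)/(e-1)$. In design (a),
counting edges by their later endpoints gives
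$e\le\bar e(m)=\sum_{i=1}^m\min(i-1,K)$. For $m>K$ equality requires the sites
to be consecutive. In design (b), every axis-parallel line meeting the sites
carries fewer edges than sites. By the inequality of \citet{LW} and the
arithmetic--geometric mean inequality there are at least $Km^{1-1/K}$ such
lines. Hence $e\le\bar e(m)=K(m-m^{1-1/K})$, and for $K\ge2$ equality requires
a full cube.

Now put $R(m)=\{\bar e(m)-1\}/(m-2)$. In (a) it equals $(m+1)/2$ for $m\le K$
and $K-\frac12(K-1)(K-2)/(m-2)$ thereafter. In (b), with $K\ge2$,
\[
K-R(m)=(Km^{1-1/K}-2K+1)/(m-2),
\]
which is positive for $m\ge3$ and eventually decreases to zero. In both
designs, then, $R\le K$, $R(m)\to K$, and $R(k^d)=\max_{3\le m\le k^d}R(m)$
for large $k$. As $\rho_k=1-1/R(k^d)$, this proves \eqref{eq:sparse}, and also
\eqref{eq:window} when $m\le k^d$. When $m>k^d$, \eqref{eq:window} is
immediate from $e\le e(W)$. In the last assertion $H$ has at most $k^d$ sites
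and $\bar e(k^d)$ edges, so we are in the case of equality.

\section{The efficiency bound for coarse histograms}
\label{sec:coarse}

We may assume $0<\delta\le1$. Indeed, if $K=1$ and $\delta_n=0$, martingale
convergence lets us replace $\delta_n$ by a power of $\frac12$ so small that
$\E(S_n\mid\hist)$ changes by at most $1$ in $L^2$.

For a site $v$ having all its $2K$ neighbours $u\sim v$ in $\Lambda$, define
\[
U_v=\eps_v^2-1+\eps_v\sum_{u\sim v}\eps_u .
\]
Expanding the squares in $T_n$ shows that $(2K+1)S_n=T_n+\sum_vU_v$, apart
from boundary terms with mean zero and variance $O(n^{1-1/d})$. Also, $T_n$
differs from the centred $\sum_ex_e^2$, a function of $\hist$, by a term with
variance $O(n\delta^2)$. The first line of \eqref{eq:main} therefore amounts
to
\begin{equation}
\E\Bigl(\sum_vU_v\Bigm|\hist\Bigr)=o(\sqrt n)\quad\text{in }L^2.
\label{eq:goal}
\end{equation}
The plan is to show that \eqref{eq:goal} can fail only if the histogram helps
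to predict the local level of the noise around many sites, and then to exclude
this by an entropy bound.

\subsection{Reduction to a mutual information.}
Tile the lattice by cubes of side $L$, a large odd constant to be fixed below.
Their nonempty intersections with $\Lambda$ are the {\it cells}, numbered
lexicographically. An edge belongs to the cell of its later endpoint. A cell
is {\it regular} if it is a full cube and each of its sites is the later
endpoint of $K$ edges in $\Lambda$. There are $O(n^{1-1/d})$ irregular cells.
As the tiling runs through its $L^d$ shifts, every site outside a boundary
layer is the centre of a regular cell exactly once. It thus suffices to prove
\eqref{eq:goal} with the sum restricted to the centres $v$ of the regular
cells of one tiling. Such a centre and its $2K$ neighbours form a {\it cross}.

At each centre write $\eps_v=\eps_v^\circ+\zeta_v$, with two independent
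$\N(0,\frac12)$ terms, and put
\[
\lambda_v=2\eps_v^\circ+\sum_{u\sim v}\eps_u,\qquad
\Sigma_v=(\eps_v^\circ-\eps_u)_{u\sim v}.
\]
The level $\lambda_v$ is uncorrelated with the differences $\Sigma_v$, and so
independent of them. Since $\zeta_v=\frac12\eps_v+\eta_v$ and
$\eps_v^\circ=\frac12\eps_v-\eta_v$, with $\eta_v\sim\N(0,\frac14)$
independent of $\eps$, we also have
\begin{equation}
\E(2\zeta_v\lambda_v\mid\eps)=U_v.
\label{eq:split}
\end{equation}

Let $X_j$ be the vector of the $x_e$ for the edges of cell $j$, leaving out
edges with both ends in its cross. For regular cells these vectors have a
common length $q$, with positions matched by translation. Write the $X_j$ as
rows, and shuffle each of the $q$ columns independently at random among the
regular rows. The irregular rows are left alone. Call the resulting array $Y$.

The differences inside the crosses are determined by $(\Sigma,\zeta)$, so
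$\hist$ is a function of $(Y,\Sigma,\zeta)$. All edges at a centre lie inside
its cross, so $\zeta$ is independent of $(Y,\Sigma,\lambda)$. By
\eqref{eq:split} and Jensen's inequality,
\[
\E\Bigl\{\E\Bigl(\sum_vU_v\Bigm|\hist\Bigr)^2\Bigr\}
\le\E\Bigl\{2\sum_v\zeta_v\,\E(\lambda_v\mid Y,\Sigma)\Bigr\}^2
=2\sum_v\E\{\E(\lambda_v\mid Y,\Sigma)^2\}.
\]
Add independent standard normal noise to each $\lambda_v$, giving
$\tilde\lambda_v$. This leaves the conditional means unchanged, and the
$\tilde\lambda_v$ are independent $\N(0,\kappa)$ with $\kappa=2K+3$. A law
with mean vector $a$ has Kullback--Leibler divergence at least
$|a|^2/(2\kappa)$ from this product normal law. Writing ${\rm MI}$ for mutual
information and ${\rm Ent}$ for Shannon entropy, and recalling that
$\tilde\lambda$ is independent of $\Sigma$, we see that the last display is at
most
\begin{equation}
4\kappa\,{\rm MI}(\tilde\lambda;Y\mid\Sigma)
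\le4\kappa\{{\rm Ent}(Y)-{\rm Ent}(Y\mid\Sigma,\tilde\lambda)\}.
\label{eq:mi}
\end{equation}
It remains to prove that the right-hand side is $o(n)$.

\subsection{Revealing the cells one at a time.}
Let $\F_j$ be generated by $(\Sigma,\tilde\lambda)$ and the $\eps_u$ in cells
$1,\ldots,j$. Note that $X_j$ is $\F_j$-measurable. Let $Y_j$ be constructed
like $Y$, but from the rows $X_i$ with $i\ge j$ only. Write $p_j$ for its
probability function given $\F_{j-1}$, and $b_j$ for the corresponding
marginal probability function of its first row. Since $p_j$ is invariant under
the shuffles, it may be evaluated at the unshuffled rows:
\[
{\rm Ent}(Y_j\mid\F_{j-1})
=-\E\log b_j(X_j)-\E\log p_j(X_{j+1},X_{j+2},\ldots\mid X_j).
\]
Now $p_j(\cdot\mid X_j)$ is an $\F_j$-measurable probability function,
invariant under the shuffles that define $Y_{j+1}$. By Gibbs' inequality the
last term, with its sign, is at least ${\rm Ent}(Y_{j+1}\mid\F_j)$. Summing
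over $j$ gives
${\rm Ent}(Y\mid\Sigma,\tilde\lambda)\ge-\sum_j\E\log b_j(X_j)$.

Every $x_e$ has the same probability function $g$, and ${\rm Ent}(Y)$ is at
most the sum of the entropies of the entries of $Y$. Hence
\begin{equation}
{\rm Ent}(Y)-{\rm Ent}(Y\mid\Sigma,\tilde\lambda)\le\sum_j\E\log\beta_j,
\qquad\beta_j=\frac{b_j(X_j)}{\prod_sg(X_{j,s})}.
\label{eq:sum}
\end{equation}
Put $Z_j=\prod_s\{\delta/g(X_{j,s})\}$. The form of the normal density gives
$\log^+Z_j\le C(1+|X_j|^2)$, so these logarithms are uniformly integrable.

We first record a crude bound. If $K\ge2$, then $b_j\le1$ gives
$\E\log\beta_j\le C\log n$. If $K=1$, each edge entering $Y_j$ has as its later
endpoint either a site outside the crosses or the first site of a cross. Given
$\F_{j-1}$, the values at these sites are independent normals with variances
bounded away from zero. So any given number of the signed differences have a
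bounded joint density, and $\E\log\beta_j\le C$, however small $\delta$ is.
In both cases the irregular cells and the last $n/(\log n)^2$ regular cells
contribute $o(n)$ to \eqref{eq:sum}. We shall show that for the other cells
\begin{equation}
\limsup_n\,\max_j\E\log\beta_j\le0 .
\label{eq:cell}
\end{equation}

\subsection{The contribution from a typical cell.}
Let cell $j$ be regular, with $\ell\ge n/(\log n)^2$ regular cells numbered
$j$ or higher. Then
\[
b_j(x)=\ell^{-q}\sum_HP(X_H=x\mid\F_{j-1}),
\]
where $H$ runs through the ways of picking, for each of the $q$ columns, the
edge in that position from one of these $\ell$ cells. Let $\eps'$ be a
conditionally independent copy of $\eps$ given $\F_{j-1}$, with recorded
differences $X'$. Evaluated at $x=X_j$, the term for $H$ is the conditional
probability of $X'_H=X_j$, given $\F_{j-1}$ and $X_j$.

Let $\partial$ be the set of sites outside cell $j$ that are touched by its
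edges. For large $L$ it meets no cross. Let $\cal G$ be generated by the
$\eps_u$ on cell $j$ and on $\partial$, along with
$(\Sigma_v,\tilde\lambda_v)$ for the centre $v$ of cell $j$. Given $\cal G$,
the vector $X_j$ is fixed, and $\eps'$ has the following law:
\begin{itemize}
\item on $\partial$ it is known;
\item on the neighbours of $v$ it is known up to a common normal shift, with a
fixed positive variance;
\item outside $\partial$ and the cross of cell $j$ it is independent standard
normal, independent also of that shift.
\end{itemize}
Accordingly, merge $\partial$ into one vertex and this cross into another, and
split $H$ into its connected components in the merged graph. For a component
with $e$ edges and $r+1$ vertices, write $\cyc=e-r$. The signed differences
along a spanning forest have a bounded joint density given $\cal G$, so
\begin{equation}
P(X'_H=X_j\mid{\cal G})\le C\delta^q\prod_{\rm components}\delta^{-\cyc}.
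\label{eq:prob}
\end{equation}

Call a component {\it anchored} if it contains a merged vertex, and {\it free}
otherwise. A free component can be chosen in $O(n)$ ways and satisfies
\eqref{eq:sparse}. An anchored component can be chosen in $O(1)$ ways, and we
claim that it has
\begin{equation}
e\le K'r,\quad\text{that is,}\quad\cyc\le(1-1/K')e,
\qquad\text{where }K'=K(1+8K^2/L).
\label{eq:anchored}
\end{equation}
There are three cases. Suppose it contains $\partial$ but not the cross. No
edge of $H$ has its later endpoint in $\partial$, so counting by later
endpoints gives $e\le Kr$. Suppose it contains the cross but not $\partial$.
Orient each edge away from $v$. No edge of $H$ lies inside the cross, so none
points into it, and every other site receives at most $K$ edges. Again
$e\le Kr$. Finally, if it contains both, then counting by later endpoints
gives $e\le K(r+2K)$. It also contains a path from $\partial$ to the cross, so
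that $r\ge L/(4K)$ for large $L$. This proves \eqref{eq:anchored}.

For $K\ge2$ we now fix $L$ so large that $\alpha(1-1/K')<1$, which is possible
precisely because $\alpha<K/(K-1)$. For $K=1$ the merged graph is a path, so
$\cyc=0$ for every component and $\delta$ plays no role in what follows.

Say that $H$ is {\it scattered} if all its components are free single edges,
and let $\beta_j^0$ be the part of $\beta_j$ coming from scattered $H$. For
such an $H$ the entries of $X'_H$ are, given $\cal G$, independent with
probability function $g$. Hence $\E\beta_j^0\le1$. Write the rest of $\beta_j$
as $Z_j\Gamma_j$. By \eqref{eq:prob}, $\E\Gamma_j$ is bounded by a constant
times a sum of boundedly many products
\[
\prod_{\rm anchored}\ell^{-e}\delta^{-\cyc}\ \prod_{\rm free}
n\,\ell^{-e}\delta^{-\cyc}.
\]
A free single edge contributes at most $(\log n)^2$. By \eqref{eq:sparse} and
\eqref{eq:anchored}, every other component contributes at most a fixed
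negative power of $n$, and each product has at least one such component. So
$\E\Gamma_j\to0$, uniformly in $j$.

For any $a>0$ and $A\ge1$,
\[
\log\beta_j\le\log(\beta_j^0+a)+\log(1+Z_j\Gamma_j/a)
\le\log(\beta_j^0+a)+A\Gamma_j/a+1\{Z_j>A\}\log Z_j.
\]
Take expectations, using Jensen's inequality for the first term. Letting
$n\to\infty$, and then $A\to\infty$ and $a\to0$, yields \eqref{eq:cell}. Thus
\eqref{eq:mi} is $o(n)$, and \eqref{eq:goal} is proved.

\section{Full efficiency for fine histograms}
\label{sec:fine}

Let $K\ge2$ and $\alpha>K/(K-1)$. If $\delta_n=0$ we may discard information
and use $\delta_n=n^{-3}$. We need to approximate $S_n$ by a function of
$\hist$. Take the window $W$ of Section~\ref{sec:main}, with $k$ so large that
\eqref{eq:window} holds and $\alpha\rho>1$, where $\rho=\rho_k$. Then
$n\delta^\rho\to0$. Let $W^\circ=W$ if $K\ge3$, and let $W^\circ$ be $W$ with
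its outer layer of sites removed if $K=2$. Write $m$ for the number of sites
of $W^\circ$.

Orient the edges of $W$. A {\it placement} $\theta$ assigns to them distinct
edges of $\Lambda$, each with an orientation. Let $z_\theta$ be the vector of
signed differences along the assigned edges, and $\tilde z_\theta$ the same
vector with each absolute value $w_e$ replaced by $x_e$. Say that $\theta$
{\it fits} if $\tilde z_\theta$ is within $\delta$, in the maximum norm, of
the vector of signed differences of some function on the sites of $W$.

Given a vector $z$ indexed by the edges of $W$, sum it along a fixed spanning
tree of $W^\circ$ to obtain values $p_u$ at the sites. For a constant $A$, put
$\phi(z)=\min\{A,\sum_u(p_u-\bar p)^2\}$, a bounded Lipschitz function. Our
statistic is
\begin{equation}
V_n=\sum_{\theta\ {\rm fits}}\phi(\tilde z_\theta).
\label{eq:V}
\end{equation}
Summing over the orientations is the same as summing over all signs of the
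$x_e$, so $V_n$ is a function of $\hist$.

Let $r(\theta)$ be the rank of the linear map taking $\eps$ to the sums of
$z_\theta$ around the cycles of $W$. A fit forces these sums to be
$O(\delta)$, and so has probability $O(\delta^{r(\theta)})$. The constant is
uniform, since only finitely many such maps occur, up to relabelling of the
sites. Call $\theta$ {\it exact} if $r(\theta)=0$ and {\it spurious}
otherwise. Exact placements always fit.

\subsection{Spurious placements are negligible.}
Suppose the image $H$ of $\theta$ has $c$ connected components. There are
$O(n^c)$ such placements. Recall that the circulations on a set of edges, the
flows with zero net inflow at every site, form a space of dimension $\cyc$. A
circulation on $W$ gives an identically vanishing sum precisely when $\theta$
carries it to a circulation on $H$. Applying \eqref{eq:window} to each
component, we find
\begin{equation}
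r(\theta)\ge\cyc(W)-\cyc(H)\ge\rho\{e(W)-1\}-\rho\{e(W)-c\}=\rho(c-1).
\label{eq:rank}
\end{equation}
The expected number of spurious placements that fit is therefore
$O(n\delta)+\sum_{c\ge2}O\{n(n\delta^\rho)^{c-1}\}=o(n)$.

For the variance, fix $\theta$ and consider placements $\theta'$ whose image
shares a site with that of $\theta$. Suppose that $c'$ components of the image
of $\theta'$ avoid the sites of $\theta$, and that the remaining components
have $e'\ge1$ edges in all. There are $O(n^{c'})$ such $\theta'$. Condition on
the noise at all sites outside the $c'$ components. A circulation on $W$ now
gives a constant sum only if it is carried to a circulation on each of these
components. The restrictions to these components span a space of dimension at
most $\rho\{e(W)-e'-c'\}$. Those circulations whose restrictions vanish are
supported on $e'$ given edges of $W$, and span a space of dimension at most
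$\rho(e'-1)$. The conditional rank is thus at least
\[
\rho\{e(W)-1\}-\rho\{e(W)-e'-c'\}-\rho(e'-1)=\rho c'.
\]
Given the noise at the sites of $\theta$, the expected number of fitting
$\theta'$ that share a site with it is consequently
$\sum_{c'\ge0}O\{(n\delta^\rho)^{c'}\}=O(1)$.

Terms of \eqref{eq:V} with no site in common are independent, and all terms
lie in $[0,A]$. The spurious part of $V_n$ hence has variance $o(n)$.

\subsection{Exact placements recover the noise.}
If $\theta$ is exact, \eqref{eq:rank} shows that its image $H$ is connected,
with $\cyc(H)\ge\cyc(W)$. By Section~\ref{sec:main}, $H$ is a translate of
$W$. Also, $\theta$ maps the circulations on $W$ onto those on $H$, and so
maps cycles to cycles, these being the minimal supports. We claim that on
$W^\circ$ it agrees with a graph isomorphism onto the corresponding translate
of $W^\circ$.

For $K\ge3$ the graph $W$ is 3-connected. The claim is then the theorem of
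\citet{Whitney}: a bijection between the edges of two 3-connected graphs that
preserves cycles in both directions is induced by an isomorphism.

For $K=2$, the shortest cycles of $W$ are triangles in (a) and unit squares in
(b). Under the relation of sharing an edge they form a path and a square grid,
respectively. After composing $\theta$ with a translation and a symmetry of
$W$, we may therefore suppose that it fixes each of them. In (b), every edge
of $W^\circ$ is the common edge of two squares, and so is fixed. In (a) the
same holds for the lag-one edges of $W^\circ$, and each lag-two edge of
$W^\circ$ is the third side of a triangle with two such edges. This proves the
claim.

Relative to this isomorphism, the orientations on any cycle of $W^\circ$ are
either all kept or all reversed. Any two edges of $W^\circ$ lie on a common
cycle, so the same is true on the whole of $W^\circ$. Thus
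$\phi(\tilde z_\theta)=\min(A,Q_t)+O(\delta)$, where $t$ indexes the translate
$H$, and $Q_t=\sum_u(\eps_u-\bar\eps_t)^2$ is the sum of squares about the
mean on the corresponding copy of $W^\circ$. Every translate is the image of
the same number $\nu\ge1$ of exact placements. The $O(\delta)$ errors are
local, and their sum has variance $O(n\delta^2)$. Altogether,
\[
(V_n-\E V_n)/\nu=\sum_t\{\min(A,Q_t)-\E\min(A,Q_t)\}+o(\sqrt n)
\quad\text{in }L^2.
\]
Removing the truncation at $A$ changes the sum by a term whose variance,
divided by $n$, tends to zero as $A\to\infty$, uniformly in $n$. Moreover,
\[
m^{-1}\sum_t(Q_t-\E Q_t)=S_n-\sum_t(\bar\eps_t^{\,2}-1/m)+o(\sqrt n).
\]
Each $\bar\eps_t^{\,2}$ has variance $2/m^2$ and depends on at most $2^dm$ of
the terms in this sum. Since conditional expectation is the best
approximation in $L^2$, we conclude that
\[
\limsup_n\,n^{-1}\E\{S_n-\E(S_n\mid\hist)\}^2\le2^{d+1}/m .
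\]
Letting $k\to\infty$ proves the second line of \eqref{eq:main}.

\section{Reaching the bound when the signal has jumps}
\label{sec:jumps}

The bound for a sequence can be attained without giving up protection against
jumps. Suppose the mean has $s_n$ jumps, of any sizes, with
$s_n\log n/\sqrt n\to0$. Let $\tilde\sigma$ be one of the quantile estimators
of \citet{CH}, which is consistent, and put
\[
\hat\sigma^2=\frac1{2(n-1)}\sum_{i=1}^{n-1}
\min(w_i^2,\,8\tilde\sigma^2\log n).
\]
With probability tending to one, $\max_i(\eps_{i+1}-\eps_i)^2$ is below
$5\sigma^2\log n$. Then only differences across jumps are truncated, and each
of these changes the sum by $O_p(\log n)$. So $\hat\sigma^2$ agrees, to order
$o_p(n^{-1/2})$, with the estimator of \citet{vN} computed from the noise
alone, and $\sqrt n(\hat\sigma/\sigma-1)\to_d\N(0,\frac34)$. By
\eqref{eq:info}, no regular function of the sorted $w_i$ does better, even
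with no jumps present.

For images, the coarse bound also governs estimators that have access to the
exact sorted differences, provided they are numerically stable. Suppose that
changing each $w_e$ by at most $h$ changes the estimator by at most
$C\sqrt n\,h$. Rounding at $n^{-\alpha}$, with $1<\alpha<K/(K-1)$, then
changes it by $o(n^{-1/2})$, so its efficiency is at most $2K/(2K+1)$. To do
better in the plane one has to use about $2\log_2n$ binary digits of the
differences. The statistic \eqref{eq:V} shows that this is possible; it is not
meant for practical use.

The array $Y$ in Section~\ref{sec:coarse} keeps the lags and directions apart,
while \eqref{eq:V} uses only the pooled list. Our results are therefore the
same if the $K$ types of differences are sorted separately. We have not
determined the information at the critical exponent $\alpha=K/(K-1)$ itself.
Nor do we treat non-normal noise, for which the identity \eqref{eq:split}
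would need a replacement.

\end{document}
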